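# Bradley–Terry Agents Reveal Only What Is at Stake: Optimal Mechanisms and Information Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a planner who uses binary queries and payments to allocate resources among agents with independent private costs and a known prior. Work on preference-based mechanisms applies the Bradley–Terry model to the options that a query displays. We apply it to the real consequences of each answer, as in dynamic logit models. We prove that in every equilibrium of every finite mechanism, the information revealed about the costs is at most the rationality parameter $\beta$ times the allocative stakes, whatever the payments and the number of queries. Conversely, any protocol that reveals $I$ nats yields a mechanism with an equilibrium whose social cost is larger by at most $I/\beta$. With two or more agents, this mechanism is budget balanced. The rationality needed for near-efficiency is thus characterized by the information complexity of the allocation problem.

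Several sharp results follow. For $N$ agents with bounded $d$-dimensional linear costs, the minimax welfare regret over $T$ rounds is $\Theta(N\min\{d/\beta,T\})$. In a yes-or-no public decision with Gaussian costs of variance $\tau^2$, no mechanism saves more than $\beta\tau^2/4$ in total over the best uninformed decision, however many agents there are. In some two-bidder auctions, beating a dictator by a constant factor requires $\beta$ exponential in the number of items. If the noise is Gaussian rather than logistic, the minimax loss for linear costs after $K$ queries per agent decays only as $1/\sqrt{\log K}$, up to a factor $\log\log K$.

## 1 INTRODUCTION

A grid operator buying flexibility from households, or a town deciding on a project, must learn costs that people find hard to state. A natural remedy is to ask for comparisons. Landolt et al. (2026) combine such queries with Vickrey–Clarke–Groves (VCG) payments and model the answers by the Bradley–Terry model. For linear costs, they obtain truthfulness, individual rationality and efficiency up to an error $\tilde{\mathcal O}(K^{-1/2})$ after $K$ queries per agent. Over $T$ rounds, their regret is $\tilde{\mathcal O}(T^{2/3})$.

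These efficiency guarantees assume an agent who weighs each hypothetical comparison as if the displayed utilities were real. A self-interested agent cares instead about what her answer will change, and in a long questionnaire one answer changes very little. If she is noisy in the way the Bradley–Terry model describes, she will answer carelessly. The planner might hope to restore care through larger payments, repeated questions or an adaptive design.

We determine how far such devices can go when agents are both noisy and self-interested. The agents' stakes in the allocation give the planner a budget of information, which payments and repetition cannot enlarge. In the other direction, suitable payments let the planner use any protocol that fits well within this budget.

### 1.1 Related work

Kandasamy et al. (2023) learn the VCG outcome from numerical feedback, and Landolt et al. (2026) from preferences. Kleine Buening et al. (2025) study strategic Bradley–Terry labelers without payments. In these works, the precision of truthful feedback does not depend on the mechanism. Xing (2026) studies the limits of learning from attention-limited comparisons, and Chen et al. (2024) elicit comparisons by exploiting correlation between agents.

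Our agents follow the dynamic logit model (Rust, 1987; Aguirregabiria and Mira, 2007; Fudenberg and Strzalecki, 2015). With a single move, it reduces to the logit quantal response of McKelvey and Palfrey (1995). Tumennasan (2013) studies implementation as this noise vanishes, and Mehta (2026) observes that scaling the price in a second-price auction only rescales logit bids. We know of no earlier characterization of welfare over all interactive mechanisms at a fixed noise level.

The closest antecedent of our first theorem comes from learning theory. Aminian et al. (2021) show that the generalization error of the Gibbs algorithm equals a symmetrized mutual information divided by the inverse temperature. This is the case of one agent who makes one choice. We extend it to equilibria of interactive games and prove a converse.

The converse builds on expected-externality payments (d'Aspremont and Gérard-Varet, 1979), as balanced by Athey and Segal (2013). Related ideas appear in mechanism design with costly information (Bergemann and Välimäki, 2002) and with limited communication (Mookherjee and Tsumagari, 2014). Information complexity goes back to Chakrabarti et al. (2001); see also Ma and Ishwar (2011). Nisan and Segal (2006) prove communication lower bounds for allocation problems.

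Finally, small individual influence is a known obstacle in large groups (Mailath and Postlewaite, 1990; Al-Najjar and Smorodinsky, 2000), and Martinelli (2006) shows that it can limit the information acquired by majority voters. Our bound for public decisions covers all mechanisms and uses no budget or participation constraint.

### 1.2 Contributions

All results assume independent types and dynamic logit agents, or their analogue for other noise. The mechanisms we construct use the prior.

- We prove that revealed information is at most $\beta$ times the stakes (Theorem 1). With a converse, this characterizes the rationality needed in every allocation problem, up to factors that depend only on the accuracy (Theorem 2).
- For bounded linear costs, we determine the minimax regret up to a universal constant, for one round or many (Theorem 3). For symmetric log-concave noise with full support, we show that the hazard rate takes the place of $\beta$ (Theorem 4).
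- We find the sharp large-population limit for public decisions with centered Gaussian costs (Theorem 5). We also show that two agents can need exponentially more rationality than one (Theorem 6).

Our behavioral assumption differs from that of Landolt et al. (2026), so our lower bounds do not contradict their theorems. They show that efficiency under truthful feedback does not carry over to agents who respond only to their incentives.

### 1.3 Notation

Logarithms are natural, and $\sigma(t)=1/(1+e^{-t})$. We write $\mathrm{KL}$ for relative entropy, $\mathrm{kl}(q\|q')$ for its Bernoulli case, and $I(\cdot\,;\cdot)$ for mutual information.

## 2 BACKGROUND AND PROBLEM FORMULATION

There are $N$ agents and a compact metric space $\mathcal F$ of feasible allocations. Agent $i$ has a private type $\theta_i$ and a cost $c_i(a;\theta_i)$, continuous in $a$ and measurable in $\theta_i$. The social cost is $J(a;\theta)=\sum_i c_i(a;\theta_i)$.

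**Assumption 1.** The types are independent, with commonly known priors $\rho_i$, and $\mathbb E\max_a|c_i(a;\theta_i)|<\infty$.

We write $\bar c_i(a)=\mathbb E\,c_i(a;\theta_i)$ and $\bar J=\sum_i\bar c_i$.

### 2.1 Mechanisms

**Definition 1 (Mechanism).** A mechanism is a finite rooted tree. Each inner node is either a chance move with positive probabilities or a query to one agent, with answers 0 and 1. The queries to each agent are partitioned into information sets with perfect recall. Each leaf $z$ carries an allocation $a_z$ and arbitrary real payments $p_i(z)$ to the agents.

This covers adaptive and private preference queries, as well as bids entered digit by digit. A mechanism is *public* if all information sets are singletons. It is *sequential* if it is public and agents are queried in the order $1,\dots,N$, never returning to an earlier agent. It is *budget balanced* if $\sum_i p_i(z)=0$ at every leaf.

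A strategy gives the probability $s_i(\theta_i,H)$ of answering 1 at each information set $H$. For a node $x$, let $g_0(x)$ be the product of the chance probabilities on the path to $x$. Let $g_i(x;\theta_i)$ be the product of the probabilities of agent $i$'s answers on this path, and let $\bar g_i(x)=\mathbb E\,g_i(x;\theta_i)$. Then
$$\Pr(\text{play reaches }x\mid\theta)=g_0(x)\prod_i g_i(x;\theta_i).\tag{1}$$
The random leaf that is reached is denoted by $Z$.

### 2.2 Preference model

We use the random-utility form of the Bradley–Terry model. At each query, the agent privately sees a fresh shock $\xi$ with distribution function $F(t)=\sigma(\beta t)$. The shock is added to her utility if she answers 1. If she answers 1 with probability $q$, she does best to do so on the highest shocks, and collects on average
$$\eta(q)=-\int_0^qF^{-1}(w)\,dw=-\frac1\beta\big[q\log q+(1-q)\log(1-q)\big].\tag{2}$$
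Her expected utility is therefore
$$U_i(\theta_i;s_i)=\mathbb E\Big[p_i(Z)-c_i(a_Z;\theta_i)+\sum_H\eta\big(s_i(H)\big)\Big].\tag{3}$$
The sum runs over the information sets at which she is queried, and the expectation includes the other agents' types.

**Definition 2 (Equilibrium).** A strategy profile is an equilibrium if every type of every agent maximizes (3), given the strategies of the others.

Let $Q(H,y)$ be the agent's expected utility from answering $y$ at $H$, including future shocks. Lemma 1 shows that in equilibrium she answers 1 with probability
$$\sigma\big(\beta[Q(H,1)-Q(H,0)]\big).$$
This is the Bradley–Terry model applied to what each answer really brings her. If the chosen option of every query in a fixed questionnaire were delivered, and answers had no other effect, it would be the truthful feedback of Landolt et al. (2026).

The model includes the normal-form logit equilibrium of any finite mechanism: let each agent privately select a whole pure strategy, and apply Lemma 2. It differs from the agent quantal response equilibrium of McKelvey and Palfrey (1998), whose continuation values omit future shocks. The two agree when each agent moves once; otherwise our results do not cover that model.

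### 2.3 Problem formulation

The *loss* of a strategy profile is
$$\ell=\mathbb E\big[J(a_Z;\theta)-\min_{a\in\mathcal F}J(a;\theta)\big].$$
Shocks are not counted as social cost.

> **Problem:** What is the smallest loss that queries and payments can achieve in equilibrium?

We impose no participation constraint, which only strengthens the lower bounds. For bounded costs, a constant subsidy makes any mechanism individually rational without changing behavior, though it gives up budget balance.

## 3 ONE-SHOT GAME: ALGORITHM AND ANALYSIS

### 3.1 Information and stakes

The *stakes* of a strategy profile are
$$S=\mathbb E\big[\bar J(a_Z)-J(a_Z;\theta)\big].$$
They measure how much better the chosen allocation suits the actual agents than freshly drawn ones. Always $S\le G$, where
$$G=\mathbb E\max_a\big[\bar J(a)-J(a;\theta)\big]$$
depends only on the allocation problem. If all allocations have the same prior cost, then $G$ is the saving of the efficient allocation over any fixed one.

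**Theorem 1.** *Let Assumption 1 hold. Every equilibrium of every mechanism satisfies:*

1. **Pairs of types:** *Let $P_{\theta_i}$ be the law of $Z$ given agent $i$'s type. For any two types $\theta_i,\theta_i'$,*
$$\mathrm{KL}(P_{\theta_i}\|P_{\theta_i'})+\mathrm{KL}(P_{\theta_i'}\|P_{\theta_i})=\beta\,\big(\mathbb E_{P_{\theta_i}}-\mathbb E_{P_{\theta_i'}}\big)\big[c_i(a_Z;\theta_i')-c_i(a_Z;\theta_i)\big].$$
2. **Information:** $I(\theta;Z)\le\beta S\le\beta G$.

Neither the payments nor the number of queries appears in these statements.

**Proof idea.** The full proof is in Appendix B. A type that imitates another loses exactly $1/\beta$ times the relative entropy between their transcripts. When we add the losses from the two possible imitations, all payments and shocks cancel. Independence lets us sum the result over agents.

### 3.2 Algorithm

A *protocol* is a tree as in Definition 1 together with arbitrary strategies, which need not be an equilibrium. Its *information cost* is $I(\theta;Z)$. Algorithm 1 turns a protocol into a mechanism. A superscript $\circ$ refers to the given protocol, and $P^\circ$ is its unconditional law of $Z$.

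> **Algorithm 1: From a protocol to a mechanism**
>
> 1. Make all moves public. Delete answers that have probability zero, and skip queries left with one answer.
> 2. Find strategies $s^*$ on this tree that minimize
> $$\Psi(s)=\mathbb E_s J(a_Z;\theta)+\tfrac1\beta\,\mathbb E\,\mathrm{KL}\big(P_s(\cdot\mid\theta)\,\|\,P^\circ\big).$$
> 3. At leaf $z$, pay agent $i$
> $$p_i(z)=\tfrac1\beta\log\bar g_i^\circ(z)-\sum_{j\ne i}\mathbb E_{s^*}\Big[c_j(a_z;\theta_j)+\tfrac1\beta\log\frac{g_j^*(z;\theta_j)}{\bar g_j^\circ(z)}\ \Big|\ Z=z\Big].$$
> 4. If $N\ge2$, balance the payments as in Lemma 3.

### 3.3 Theoretical guarantees

Let $\mathrm{IC}(\varepsilon)$ be the infimum of the information costs of protocols with loss at most $\varepsilon G$. Let $\beta^*(\varepsilon)$ be the infimum of the $\beta$ for which some mechanism has an equilibrium with loss at most $\varepsilon G$.

**Theorem 2.** *Let Assumption 1 hold.*

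1. **Implementation:** *Given a protocol with loss $\ell^\circ$ and information cost $I^\circ$, the mechanism of Algorithm 1 has an equilibrium with loss at most $\ell^\circ+I^\circ/\beta$. It is budget balanced if $N\ge2$.*
2. **Characterization:** *If $G>0$, then for every $\varepsilon>0$,*
$$\frac{\mathrm{IC}(\varepsilon)}{G}\ \le\ \beta^*(\varepsilon)\ \le\ \frac{2}{\varepsilon}\cdot\frac{\mathrm{IC}(\varepsilon/2)}{G}.$$

The quantity $\mathrm{IC}$ involves no incentives, payments or noise. Any lower bound on it under a product prior is therefore a lower bound on the rationality that agents need, even when communication is unlimited.

**Proof idea.** The full proof is in Appendix C. The first term of the payment turns an agent's shocks into her share of the relative entropy in $\Psi$. The second term charges her for the remaining part of $\Psi$. Every agent then wants to minimize $\Psi$, so $s^*$ is an equilibrium. The given protocol provides an upper bound on the minimum.

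## 4 MULTI-ROUND GAME: ALGORITHM AND ANALYSIS

We now take the cost model of Landolt et al. (2026).

**Assumption 2.** The cost per round is $\langle\theta_i,\phi_i(a)\rangle$, where $\phi_i:\mathcal F\to\mathbb R^d$ is continuous, $\|\phi_i(a)\|\le L$ and $\|\theta_i\|\le B$.

The planner chooses an allocation in each of $T$ rounds and may ask queries at any time. Types are fixed and costs add up. This is an allocation problem over $\mathcal F^T$, and its loss $\ell$ is the expected welfare regret. The one-shot game is the case $T=1$.

### 4.1 Algorithm

Algorithm 2 lets each agent in turn choose the mechanism that the later agents will face. She is charged the expected cost of her choice to everyone else.

The choice is made through a *selector*. Suppose that finitely many options $\vartheta$ cost the agent $\langle\theta_i,v_\vartheta\rangle+\pi_\vartheta$. A selector is a tree of queries to her and chance moves, with additional payments, that ends with an option. It has *gap* $\Delta$ if, for every $\|\theta_i\|\le B$, her best response leads to an option whose expected cost is within $\Delta$ of the cheapest. The additional payments are not counted in this cost.

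> **Algorithm 2: Sequential delegation $\mathcal M_i(c_0)$, started as $\mathcal M_1(0)$**
>
> 1. If $i=N+1$, implement a minimizer of $c_0:\mathcal F\to\mathbb R$ in all rounds and stop.
> 2. For each $\vartheta$ in a $\gamma$-net of the ball of radius $B$, build $\mathcal M_{i+1}(c_0+T\langle\vartheta,\phi_i\rangle)$. Under its equilibrium, compute
> $$v_\vartheta=T\,\mathbb E\,\phi_i(a),\qquad \pi_\vartheta=\mathbb E\Big[c_0(a)+T\sum_{j>i}\langle\theta_j,\phi_j(a)\rangle\Big].$$
> 3. Let agent $i$ choose $\vartheta$ through a selector. Charge her $\pi_\vartheta$ and run the chosen mechanism.

### 4.2 Theoretical guarantees

**Theorem 3.** *Fix $N,d,T,B,L$ and $\beta$, and consider instances that satisfy Assumptions 1 and 2.*

1. **Upper bound:** *For every instance and every $\varepsilon>0$, a suitable net and selector give Algorithm 2 a unique equilibrium, with $\ell\le Nd/\beta+\varepsilon$. The mechanism can be made budget balanced if $N\ge2$.*
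2. **Lower bound:** *On some instance, every equilibrium of every mechanism has*
$$\ell\ge N\min\{d/(8\beta),\,BLT/2\}.$$

Since always $\ell\le2NBLT$, the minimax loss is $\Theta(N\min\{d/\beta,BLT\})$. In the one-shot game, no number of queries drives it to zero. In the multi-round game, it stays bounded as $T$ grows, because a choice that binds for $T$ rounds has $T$ times the stakes.

**Proof idea.** The full proof is in Appendix D. A logit choice from a suitably priced menu of lotteries samples a log-concave density in at most $d$ dimensions, and so loses at most $d/\beta$. These losses add over agents. For the lower bound, we give each agent $d$ binary decisions, each worth too little to pay for one bit of information.

We next ask how much depends on the logistic shape of the noise. Let the shocks have any symmetric, positive, log-concave density $f$ with distribution function $F$. Define $\eta$ by the integral in (2), and keep Definition 2. Let
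$$h(u)=f\big(F^{-1}(1-u)\big)/u,\qquad 0<u\le\tfrac12,$$
be the hazard rate at the upper $u$-quantile. By log-concavity, $h$ is nonincreasing.

**Theorem 4.** *Let Assumption 1 hold, and consider mechanisms with at most $K$ queries to each agent on every path.*

1. **Information:** *Every equilibrium satisfies $I(\theta;Z)\le2h(u)S+2uNK$ for all $0<u\le\frac12$.*
2. **Lower bound:** *If $K\ge d$, then on some instance satisfying Assumption 2, every equilibrium has*
$$\ell\ge N\min\Big\{\frac{d}{64\,h(d/(16K))},\ \frac{BLT}4\Big\}.$$
3. **Upper bound:** *Let Assumption 2 hold. Let $\gamma>0$ and $C=\lceil d\log_2(1+2B/\gamma)\rceil$, and suppose that $k=\lfloor K/C\rfloor\ge8$. A suitable selector gives Algorithm 2 a unique equilibrium, with*
$$\ell\le N\big(2\gamma LT+4C/h(4/k)\big).$$

For logistic shocks, $h(u)\le\beta$. For Gaussian shocks, which give the Thurstone model, $h(u)=\Theta(\sqrt{\log(1/u)})$. Fix all other parameters and take $\gamma=1/\sqrt{\log K}$. The minimax loss under Gaussian shocks is then $\Omega(1/\sqrt{\log K})$ and $\mathcal O(\log\log K/\sqrt{\log K})$. Repetition thus helps with Thurstone agents, although very slowly.

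**Proof idea.** The full proof is in Appendix E. With $K$ queries, the planner can only exploit answers of probability about $1/K$ or more. In that range, log-odds respond to utility at a rate of at most about $h(1/K)$. To attain this rate, she repeatedly offers an option at a high fee. The use of thin tails is in the spirit of Mirrlees (1999).

## 5 APPLICATIONS

We return to logistic shocks and a single round.

### 5.1 Public decisions

Let $|\mathcal F|=M$. The *saving* over the best uninformed decision is
$$\Gamma=\min_a\bar J(a)-\mathbb E\,J(a_Z;\theta).$$

**Theorem 5.** *Let Assumption 1 hold. The following upper bounds apply to every $N$ and every equilibrium of every mechanism.*

1. **Bounded costs:** *If all costs lie in $[0,c_{\max}]$, then $\Gamma\le2c_{\max}\max\{1,\beta c_{\max}\}\log M$.*
2. **Gaussian costs:** *Let $c_i=\langle\theta_i,\phi(a)\rangle$ with shared features $\phi$ and $\theta_i\sim\mathcal N(\mu_i,\tau^2I_d)$. Let $r^2$ be the largest value of $\operatorname{tr}\operatorname{Cov}\phi(a)$ over distributions on $\mathcal F$. Then $\Gamma\le\beta\tau^2r^2$.*
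3. **Sharpness:** *In part 2 with all $\mu_i=0$, there are sequential mechanisms with $\Gamma\to\beta\tau^2r^2$ as $N\to\infty$.*

Consider a yes-or-no project, so that $\phi\in\{0,1\}$, with centered Gaussian costs. The efficient decision saves $\tau\sqrt{N/(2\pi)}$, but no mechanism saves more than $\beta\tau^2/4$. Letting one agent decide alone already saves
$$\beta\tau^2\,\mathbb E\,\sigma'(\beta\theta_1)\ge\frac{\beta\tau^2}4\Big(1-\frac{\beta^2\tau^2}4\Big).$$
For $\beta\tau\le1$, a dictator thus attains three quarters of what any mechanism can attain, in a population of any size.

**Proof idea.** The full proof is in Appendix F. Only one agent speaks at a time, so the agents' contributions to the planner's beliefs are orthogonal. The stakes therefore grow only like the square root of the total information, which Theorem 1 bounds by the stakes. The optimal mechanism asks the agents in turn until one pays to impose a decision.

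### 5.2 Coordination and auctions

A single agent who chooses among $M$ allocations loses at most $(\log M)/\beta$, by Theorem 2. Two agents can be far worse off.

**Theorem 6.** *Let $N=2$, $|\mathcal F|=M$ and $\alpha=\sqrt{(\log M)/M}$. Suppose each agent independently has cost 0 for each allocation with probability $\alpha$, and cost 1 otherwise. As $M\to\infty$:*

1. **Lower bound:** *If $\beta=o(\sqrt{M/\log M})$, every equilibrium of every mechanism has $\ell\ge1-o(1)$.*
2. **Upper bound:** *If $\beta/(\sqrt M\log^{3/2}M)\to\infty$, some mechanism has an equilibrium with $\ell=o(1)$.*

The same proof applies to the combinatorial auction of Nisan and Segal (2006), with an even number $m$ of items and two bidders. Bundles with more than $m/2$ items have value 1, and those with fewer have value 0. Each bundle of size $m/2$ independently has value 1 with probability $\alpha$ and value 0 otherwise, where $M=\binom m{m/2}$. The optimal expected welfare is $2-o(1)$, and giving everything to one bidder yields 1. If $\beta=o(2^{m/2}/m)$, no mechanism yields more than $1+o(1)$.

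**Proof idea.** The full proof is in Appendix G. When the planner first suspects that one agent likes an allocation, the other agent is still unlikely to like it. Each nat of information therefore finds a commonly liked allocation with probability $\mathcal O(\alpha)$. The square-root threshold parallels that of Babai et al. (1986) for set disjointness.

## 6 CONCLUSION

For self-interested Bradley–Terry agents with independent types, information must be paid for with stakes in the allocation. This principle and its converse reduce the search for efficient mechanisms to a question about information complexity. For linear costs and Gaussian public decisions, they give tight answers.

Several questions remain open. Our mechanisms use the prior and need not be computationally efficient, and Algorithm 1 may have other, worse equilibria. Correlated types allow side bets (Crémer and McLean, 1988), which create stakes that our analysis does not cover. Finally, real respondents may have some taste for honesty. Measuring it would show where they lie between our model and that of truthful feedback.

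# Supplementary Material

## A Technical results

Unless stated otherwise, this section allows any shock distribution from Theorem 4.

### A.1 Product structure

Equation (1) and independence have two consequences.

**(P1)** Given that play reaches $x$, the types are independent, and $\theta_i$ has density $g_i(x;\cdot)/\bar g_i(x)$ with respect to $\rho_i$. Hence $I(\theta;Z)=\sum_iI(\theta_i;Z)$. A query to agent $i$ changes only the posterior of $\theta_i$.

**(P2)** Given her type and strategy, agent $i$ reaches $x$ with probability $g_0(x)\,g_i(x;\theta_i)\prod_{j\ne i}\bar g_j(x)$.

### A.2 Best responses

The Bregman divergence of $-\eta$ is
$$D_F(q\|q')=\int_{[q,q']}\frac{|q-w|}{f(F^{-1}(w))}\,dw,\tag{4}$$
where $[q,q']$ is the interval between $q$ and $q'$. For logistic shocks, $f(F^{-1}(w))=\beta w(1-w)$, so $D_F=\mathrm{kl}/\beta$.

**Lemma 1.** *Fix the strategies of the agents other than $i$. Type $\theta_i$ has a best response $\hat s(\theta_i,H)=F(Q(H,1)-Q(H,0))$, which is measurable in $\theta_i$. If $V_i(\theta_i)$ is its value, then every strategy $s$ satisfies*
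$$V_i(\theta_i)-U_i(\theta_i;s)=\mathbb E_s\sum_HD_F\big(s(H)\,\|\,\hat s(\theta_i,H)\big).\tag{5}$$
*In equilibrium, every node has positive probability under every type profile, and each agent plays $\hat s$.*

*Proof.* Ignore information sets that the others' strategies make unreachable. By perfect recall, $g_i$ is constant on each information set of agent $i$. By (P2), the distribution of her next information set or leaf, after answer $y$ at $H$, therefore depends on neither her type nor her strategy. She faces a finite-horizon Markov decision problem.

Give leaf $z$ the value $p_i(z)-c_i(a_z;\theta_i)$, and let $Q(H,y)$ be the expected value of the next state. Give $H$ the value
$$\max_q\ \big[qQ(H,1)+(1-q)Q(H,0)+\eta(q)\big].$$
Since $\eta'=-F^{-1}$, the unique maximizer is $\hat s(\theta_i,H)\in(0,1)$. Any other $q$ falls short by $D_F(q\|\hat s(\theta_i,H))$. Telescoping along the path gives (5).

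By (5), a best response equals $\hat s$ wherever it is reached with positive probability. It then gives both answers positive probability. Induction on the depth of the node proves the last claim. ∎

**Lemma 2.** *(a) Under logistic shocks, suppose that consecutive queries to one agent select one of finitely many options, with continuation values $w_j$. She selects option $j$ with probability proportional to $e^{\beta w_j}$. (b) A sequential mechanism has exactly one equilibrium.*

*Proof.* (a) By the chain rule, her shock terms add up to $1/\beta$ times the entropy of the selected option. The stated distribution uniquely maximizes the resulting objective.

(b) The values $Q$ of agent $i$ depend only on the strategies of later agents. Lemma 1 thus determines the strategies of agents $N,N-1,\dots,1$ in turn, and these form an equilibrium. ∎

### A.3 Budget balance

The next argument is that of Athey and Segal (2013).

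**Lemma 3.** *Let $N\ge2$. Any equilibrium of a public mechanism remains an equilibrium under some budget-balanced payments.*

*Proof.* Let $W_i(x)=\mathbb E[p_i(Z)\mid\text{play reaches }x]$ under the equilibrium. Let $t_i(z)$ be the sum of $W_i(x')-W_i(x)$ over those edges $x\to x'$ on the path to $z$ for which $x$ is a query to agent $i$. Set $\tilde p_i=t_i-t_{i+1}$, with indices modulo $N$. These payments sum to zero.

The quantity $\tilde p_i-p_i+W_i(\text{root})$ is a signed sum of increments of $W_i$ and $W_{i+1}$ at nodes where agent $i$ does not move. By (P2), the transition probabilities at such nodes are the equilibrium ones, whatever her type and strategy. Each increment thus has conditional mean zero, and her objective changes only by a constant. ∎

## B Proof of Theorem 1

Let $\theta_i,\theta_i'$ be two types. If type $\theta_i'$ plays the equilibrium strategy of $\theta_i$, her payments and shocks are those of $\theta_i$. Her utility is therefore
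$$V_i(\theta_i)-\mathbb E_{P_{\theta_i}}\big[c_i(a_Z;\theta_i')-c_i(a_Z;\theta_i)\big].$$
By (5),
$$\mathbb E_{P_{\theta_i}}\sum_HD_F\big(s_i(\theta_i,H)\,\|\,s_i(\theta_i',H)\big)=V_i(\theta_i')-V_i(\theta_i)+\mathbb E_{P_{\theta_i}}\big[c_i(a_Z;\theta_i')-c_i(a_Z;\theta_i)\big].\tag{6}$$

**Pairs of types.** For logistic shocks, (P2) and the chain rule show that the left side of (6) equals $\mathrm{KL}(P_{\theta_i}\|P_{\theta_i'})/\beta$. Adding (6) to the same identity with the types exchanged proves part 1.

**Information.** Draw $\theta_i$ and $\theta_i'$ independently from $\rho_i$. The function $V_i$ is integrable by Assumption 1, so its two terms cancel on average. For any shock distribution, we obtain
$$\mathbb E\sum_HD_F\big(s_i(\theta_i,H)\,\|\,s_i(\theta_i',H)\big)=S_i:=\mathbb E\big[\bar c_i(a_Z)-c_i(a_Z;\theta_i)\big].\tag{7}$$
For every fixed law $P'$ of the leaf,
$$I(\theta_i;Z)\le\mathbb E\,\mathrm{KL}(P_{\theta_i}\|P').\tag{8}$$
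Take $P'=P_{\theta_i'}$ and average over $\theta_i'$. For logistic shocks, (7) gives $I(\theta_i;Z)\le\beta S_i$. Summing over $i$ and using (P1) proves part 2. ∎

## C Proof of Theorem 2

**The objective.** Step 1 of Algorithm 1 does not change the joint law of the types and the outcome, or the information cost. Afterwards, $\bar g_i^\circ(z)>0$ at every leaf, and $P^\circ=g_0\prod_i\bar g_i^\circ$. Define
$$b_i(z)=\mathbb E\Big[g_i(z;\theta_i)\Big(c_i(a_z;\theta_i)+\frac1\beta\log\frac{g_i(z;\theta_i)}{\bar g_i^\circ(z)}\Big)\Big].$$
By (1) and independence,
$$\Psi=\sum_zg_0(z)\sum_ib_i(z)\prod_{j\ne i}\bar g_j(z).\tag{9}$$

**A minimizer exists.** The vectors $(g_i(x;\theta_i))_x$ that arise from strategies form a polytope. It is defined by nonnegativity and the following linear conditions: the value at the root is 1, values split additively at queries to $i$, and values are unchanged across other edges. Measurable maps from types to this polytope form a bounded, closed, convex subset of $L^2(\rho_i)$. This set is weakly sequentially compact.

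On it, $\bar g_i(z)$ is nonnegative and weakly continuous. The function $b_i(z)$ is bounded and convex, and it is norm continuous by dominated convergence. It is therefore weakly lower semicontinuous. By (9), $\Psi$ is weakly sequentially lower semicontinuous, so it has a minimizer $s^*$.

**The minimizer is an equilibrium.** The conditional expectation in step 3 equals $b_j^*(z)/\bar g_j^*(z)$. If $\bar g_j^*(z)=0$, then $b_j^*(z)=0$, and we set the ratio to zero.

Let agent $i$ use any strategy while the others follow $s^*$. Her shock terms have expectation $-\frac1\beta\mathbb E\log g_i(Z;\theta_i)$. By (P2), her utility averaged over her type is
$$\sum_zg_0(z)\prod_{j\ne i}\bar g_j^*(z)\Big[-b_i(z)-\bar g_i(z)\sum_{j\ne i}\frac{b_j^*(z)}{\bar g_j^*(z)}\Big]=-\Psi(s_i,s^*_{-i}).$$
So $s_i^*$ maximizes her average utility. Since the best response of Lemma 1 is measurable, $s_i^*$ is a best response for almost every type. We redefine it on the remaining null set, which changes no other agent's problem. This gives an equilibrium, and Lemma 3 balances the budget.

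**Loss.** Relative entropy is nonnegative, and at $s^\circ$ its average equals $I^\circ$. Hence
$$\mathbb E_{s^*}J\le\Psi(s^*)\le\Psi(s^\circ)=\mathbb E_{s^\circ}J+I^\circ/\beta,$$
which proves part 1.

**Characterization.** An equilibrium with loss at most $\varepsilon G$ is a protocol whose information cost is at most $\beta G$, by Theorem 1. This gives the left inequality. For the right one, apply part 1 to a protocol with loss at most $\varepsilon G/2$. The resulting loss is at most $\varepsilon G$ whenever $\beta\ge2I^\circ/(\varepsilon G)$. ∎

## D Proof of Theorem 3

### D.1 Upper bound

**Lemma 4.** *For any shock distribution, if all selectors have gap $\Delta$, then Algorithm 2 has a unique equilibrium, and $\ell\le N(\Delta+2\gamma LT)$.*

*Proof.* The mechanism is sequential, so Lemma 2(b) gives uniqueness. Write $c_j=T\langle\theta_j,\phi_j\rangle$ and $\delta=\Delta+2\gamma LT$. We show by backward induction that, for every continuous $c_0$, the allocation $a$ of $\mathcal M_i(c_0)$ satisfies
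$$\mathbb E\Big[c_0(a)+\sum_{j\ge i}c_j(a)\Big]\le\mathbb E\min_{a'}\Big[c_0(a')+\sum_{j\ge i}c_j(a')\Big]+(N+1-i)\delta.\tag{10}$$
This is immediate for $i=N+1$.

For $i\le N$, fix $\theta_i$. Option $\vartheta$ costs agent $i$ exactly $\langle\theta_i,v_\vartheta\rangle+\pi_\vartheta$. This is also the left side of (10), conditioned on $\theta_i$ and on that option.

Take $\vartheta$ within distance $\gamma$ of $\theta_i$. Replacing one by the other changes every cost by at most $\gamma LT$. We replace $\theta_i$ by $\vartheta$, apply the induction hypothesis, and replace $\vartheta$ by $\theta_i$ again. This yields
$$\langle\theta_i,v_\vartheta\rangle+\pi_\vartheta\le\mathbb E\Big[\min_{a'}\Big(c_0(a')+\sum_{j\ge i}c_j(a')\Big)\,\Big|\,\theta_i\Big]+2\gamma LT+(N-i)\delta.$$
The selector adds at most $\Delta$. Averaging over $\theta_i$ proves (10). The lemma is the case $i=1$, $c_0=0$, since a constant allocation is optimal in $\mathcal F^T$. ∎

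**Lemma 5.** *Under logistic shocks, for every finite list of options and every $\varepsilon'>0$, there is a selector with gap $d/\beta+\varepsilon'$.*

*Proof.* Let $\mathcal P$ be the convex hull of the $v_\vartheta$, and let $n\le d$ be its dimension. For $v\in\mathcal P$, let $\psi(v)$ be the least expected charge $\pi$ among lotteries over options with mean vector $v$. The function $\psi$ is convex and piecewise linear. The minimum of
$$\Phi(v)=\langle\theta_i,v\rangle+\psi(v)$$
over $\mathcal P$ is the cost of the cheapest option. If $n=0$, we simply assign that option.

Otherwise, consider the density proportional to $e^{-\beta\Phi}$ on $\mathcal P$. We claim that it satisfies $\mathbb E\Phi-\min\Phi\le n/\beta$; Kalai and Vempala (2006) prove this for linear $\Phi$. Normalize so that $\min\Phi=\Phi(v_0)=0$, and let $Y(\beta)=\int_{\mathcal P}e^{-\beta\Phi}$. Convexity gives
$$\Phi\big(v_0+\lambda(v-v_0)\big)\le\lambda\Phi(v),\qquad 0<\lambda\le1.$$
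Restricting the integral to $v_0+\lambda(\mathcal P-v_0)$ thus gives $Y(\beta)\ge\lambda^nY(\lambda\beta)$, with equality at $\lambda=1$. The logarithmic derivative of the right side at $\lambda=1$ is therefore nonnegative. This derivative is $n-\beta\,\mathbb E\Phi$, which proves the claim.

Now partition $\mathcal P$ into small cells of positive volumes $\nu_j$, and pick a point $v^j$ in each. Offer the agent a menu whose $j$th entry is the optimal lottery for $v^j$, with the additional payment $\frac1\beta\log\nu_j$. By Lemma 2(a), she picks entry $j$ with probability proportional to $\nu_je^{-\beta\Phi(v^j)}$.

The functions $\Phi$ are uniformly bounded and equicontinuous over $\|\theta_i\|\le B$. As the cells shrink, her expected cost therefore converges to $\mathbb E\Phi$, uniformly in $\theta_i$. ∎

Part 1 of the theorem follows from Lemmas 4 and 5 with small $\gamma$ and $\varepsilon'$. Rebalancing by Lemma 3 leaves the mechanism sequential, so the equilibrium stays unique.

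### D.2 Lower bound

Let $\mathcal F=\{\pm1\}^{N\times d}$ and $\phi_i(a)=La_i/\sqrt d$. For a parameter $0<\kappa\le BLT/d$, set
$$\theta_i=\frac{\kappa\sqrt d}{LT}\,\chi_i,$$
where the $\chi_{ik}$ are independent uniform signs. Assumption 2 holds.

The total cost is $\kappa\sum_{i,k}\chi_{ik}\bar a_{ik}$, where $\bar a_{ik}\in[-1,1]$ is the average allocation over the rounds. Thus $\bar J=0$ and $\ell=\kappa Nd-S$.

Let $m_{ik}=\mathbb E[\chi_{ik}\mid Z]$. Pinsker's inequality and independence give
$$\sum_{i,k}\mathbb E\,m_{ik}^2\le2\sum_{i,k}I(\chi_{ik};Z)\le2I(\theta;Z).$$
By the Cauchy–Schwarz inequality,
$$S\le\kappa\sum_{i,k}\mathbb E|m_{ik}|\le\kappa\sqrt{2Nd\,I(\theta;Z)}.\tag{11}$$
Theorem 1 then gives $S\le2\beta\kappa^2Nd$. With $\kappa=\min\{1/(4\beta),BLT/d\}$, we obtain $\ell\ge\kappa Nd/2$. ∎

## E Proof of Theorem 4

**Information.** For $q'\in[0,1]$, let $\tilde q'$ be its projection onto $[u,1-u]$. We claim that for all $q$,
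$$\mathrm{kl}(q\|\tilde q')=\int_{[q,\tilde q']}\frac{|q-w|}{w(1-w)}\,dw\le2h(u)\,D_F(q\|q')+2u.\tag{12}$$

Consider first the part of the integral with $w\in[u,1-u]$. Up to a single point, this range lies between $q$ and $q'$. On it, symmetry and the monotonicity of $h$ give
$$f(F^{-1}(w))\le2h(u)\,w(1-w).$$
By (4), this part is at most $2h(u)D_F(q\|q')$.

The rest of the integral is present only if $q<u$ or $q>1-u$. In the first case, it equals
$$\int_q^u\frac{w-q}{w(1-w)}\,dw\le\frac{u}{1-u}\le2u.$$
The second case is symmetric. This proves (12).

In (8), let $P'$ be the law of the leaf when agent $i$ plays the projected strategy of an independent type $\theta_i'$. The chain rule, (12) and (7) give $I(\theta_i;Z)\le2h(u)S_i+2uK$. Summing over agents proves part 1.

**Lower bound.** Use the instance of Appendix D.2, with
$$u=\frac d{16K},\qquad\kappa=\min\Big\{\frac1{16h(u)},\frac{BLT}d\Big\}.$$
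Since $S\le\kappa Nd$, part 1 gives $I(\theta;Z)\le Nd/8+Nd/8$. By (11), $S\le\kappa Nd/\sqrt2$. Hence $\ell\ge\kappa Nd/4$.

**Upper bound.** We first show how to elicit one bit. Ask the agent up to $k$ times. Her first answer 1 ends the procedure, sets the bit to 1 and costs a fee $t$. If she always answers 0, the bit is 0. Call her shock terms minus the fee her *surplus*.

Define
$$\omega(t)=\mathbb E(\xi-t)_+=\max_q\,[\eta(q)-qt].$$
Let $t_j$ be the largest expected shock she can collect if she must answer 1 within $j$ queries. As in the stopping problem of Moser (1956),
$$t_1=0,\qquad t_{j+1}=t_j+\omega(t_j).$$
Set the fee to $t=t_k$. She can then produce either bit with certainty and with expected surplus zero. Under any strategy, each query contributes at most $\omega(t_k)$, so her expected surplus is at most $k\,\omega(t_k)$.

To bound this, let $u_j=1-F(t_j)$. Since $f$ is nonincreasing on $[0,\infty)$, for $t\ge0$ we have
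$$\omega(t)=\int_t^\infty(1-F)\ \ge\ \int_t^\infty\frac{(1-F)f}{f(t)}=\frac{(1-F(t))^2}{2f(t)}.$$
Since $\omega$ is decreasing, it follows that
$$u_j-u_{j+1}\ge f(t_{j+1})\,\omega(t_j)\ge f(t_{j+1})\,\omega(t_{j+1})\ge u_{j+1}^2/2.$$

If $u_{j+1}\ge u_j/2$, this gives $1/u_{j+1}-1/u_j\ge u_{j+1}/(2u_j)\ge1/4$. Otherwise, $1/u_{j+1}-1/u_j\ge1/u_j\ge2$. As $u_1=1/2$, we conclude that $u_k\le4/k$.

The hazard rate $f/(1-F)$ is at least $h(u_k)$ on $[t_k,\infty)$, so $\omega(t_k)\le u_k/h(u_k)$. Therefore
$$k\,\omega(t_k)\le4/h(4/k).$$

The ball of radius $B$ has a $\gamma$-net of size at most $(1+2B/\gamma)^d\le2^C$. Map the $C$-bit strings onto the net, and elicit the bits one after another. This takes at most $K$ queries.

The agent can obtain the cheapest option with zero expected surplus, and no strategy gives her an expected surplus above $4C/h(4/k)$. Her best response therefore has gap at most $4C/h(4/k)$. Lemma 4 completes the proof. ∎

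## F Proof of Theorem 5

Since $\mathbb E\,\bar J(a_Z)\ge\min_a\bar J(a)$, we have $\Gamma\le S$. It suffices to bound $S$.

**Bounded costs.** For each allocation $a$, the quantity
$$X_x(a)=\bar J(a)-\mathbb E[J(a;\theta)\mid x]$$
is a martingale along the path of play, and it starts at 0. Let $\iota(x)$ be the conditional mutual information between $\theta$ and the move at $x$. Let $\Lambda_x$ be the sum of $\iota$ over the nodes before $x$. By the chain rule, $\mathbb E\Lambda_Z=I(\theta;Z)$.

By (P1), each move changes at most one agent's posterior. An increment of $X(a)$ is therefore at most $c_{\max}$ in absolute value. By Pinsker's inequality, its conditional second moment is at most $c_{\max}^2\iota(x)/2$.

Let $0<\lambda\le1/c_{\max}$. Since $e^t\le1+t+t^2$ for $|t|\le1$, the process
$$\exp\big(\lambda X_x(a)-\lambda^2c_{\max}^2\Lambda_x/2\big)$$
is a supermartingale. Sum over $a$, keep the term $a=a_Z$, and apply Jensen's inequality. Since $\mathbb EX_Z(a_Z)=S$, we get
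$$\lambda S-\lambda^2c_{\max}^2\,I(\theta;Z)/2\le\log M.$$
Take $\lambda=1/(c_{\max}\max\{1,\beta c_{\max}\})$. By Theorem 1, the left side is at least $\lambda S/2$. This proves part 1.

**Gaussian costs.** The values $Q$ in Lemma 1 arise from affine functions of $\theta_i$ by finitely many averages and log-sum-exp operations. Hence $\log g_i(z;\theta_i)$ is smooth, with bounded gradient. Define
$$\zeta_i=\nabla_{\theta_i}\log g_i(Z;\theta_i),\qquad\bar\phi_i(\theta_i)=\mathbb E[\phi(a_Z)\mid\theta_i].$$
Differentiating the finite sum over leaves gives $\operatorname{div}\bar\phi_i=\mathbb E[\langle\zeta_i,\phi(a_Z)\rangle\mid\theta_i]$.

Apply Theorem 1(1) to $\theta_i$ and $\theta_i+te_k$, where $e_k$ is a coordinate vector. Its right side is $-\beta t\langle e_k,\bar\phi_i(\theta_i+te_k)-\bar\phi_i(\theta_i)\rangle$. Divide by $t^2$, let $t\to0$, and sum over $k$. This gives
$$\mathbb E\big[\|\zeta_i\|^2\mid\theta_i\big]=-\beta\operatorname{div}\bar\phi_i(\theta_i).\tag{13}$$

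Given $\theta$, each $\zeta_i$ is a sum of martingale differences at agent $i$'s queries. The $\zeta_i$ are thus centered and pairwise orthogonal, as in Fisher information bounds for interactive protocols (Barnes et al., 2020). Let $\zeta=\sum_i\zeta_i$. Summing (13) over agents gives
$$\mathbb E\|\zeta\|^2=-\beta\,\mathbb E\big\langle\zeta,\ \phi(a_Z)-\mathbb E\phi(a_Z)\big\rangle\le\beta r\sqrt{\mathbb E\|\zeta\|^2}.$$
So $\mathbb E\|\zeta\|^2\le\beta^2r^2$. Gaussian integration by parts and (13) now give
$$S=-\sum_i\mathbb E\langle\theta_i-\mu_i,\bar\phi_i(\theta_i)\rangle=-\tau^2\sum_i\mathbb E\operatorname{div}\bar\phi_i=\frac{\tau^2}\beta\,\mathbb E\|\zeta\|^2\le\beta\tau^2r^2.$$

**Sharpness.** Let $w$ be a distribution that attains $r^2$, and let $\phi_w$ be the mean of $\phi$ under $w$. Write $u_a=\phi_w-\phi(a)$, and let $a,b$ range over the support of $w$. Fix $\varepsilon\in(0,1)$.

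Ask the agents in turn either to pass or to demand an allocation $a$. The first demand is implemented, and its author is paid $t_a/\beta$, which may be negative. If all agents pass, draw the allocation from $w$.

Suppose that the allocation has law $w$ after agent $i$ passes. By Lemma 2(a), she demands $a$ with probability
$$q_a(\theta_i)=\frac{e^{t_a+\beta\langle\theta_i,u_a\rangle}}{1+\sum_be^{t_b+\beta\langle\theta_i,u_b\rangle}}.$$
Choose $t$ to minimize
$$\mathbb E\log\Big(1+\sum_be^{t_b+\beta\langle\theta_i,u_b\rangle}\Big)-\varepsilon\sum_bw_bt_b.$$
By Jensen's inequality, this function is at least $\max\{0,\max_bt_b\}-\varepsilon\sum_bw_bt_b$, which tends to infinity with $\|t\|$. A minimizer therefore exists, and it satisfies $\mathbb Eq_a=\varepsilon w_a$. The allocation then also has law $w$ when agent $i$ is reached. Backward induction confirms the supposition for every agent.

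An agent who is not reached has expected cost zero. For an agent who is reached, integration by parts gives an expected saving of
$$\sum_a\mathbb E\big[q_a\langle\theta_i,u_a\rangle\big]=\beta\tau^2\Big(\varepsilon r^2-\mathbb E\Big\|\sum_aq_au_a\Big\|^2\Big).$$
Let $q=\sum_aq_a$ and $\bar u=\max_a\|u_a\|$. The function $\log q$ is $\beta\bar u$-Lipschitz, so
$$q(0)e^{-\beta\bar u\|\theta_i\|}\le q(\theta_i)\le q(0)e^{\beta\bar u\|\theta_i\|}.$$
Since $\mathbb Eq=\varepsilon$, it follows that $\mathbb Eq^2=\mathcal O(\varepsilon^2)$. Also, $\|\sum_aq_au_a\|\le\bar uq$.

The expected number of agents reached is $(1-(1-\varepsilon)^N)/\varepsilon$. Hence
$$\Gamma=\beta\tau^2\big(r^2-\mathcal O(\varepsilon)\big)\big(1-(1-\varepsilon)^N\big).$$
Taking $\varepsilon=N^{-1/2}$ proves part 3. ∎

## G Proof of Theorem 6

**Lower bound.** Let $X_a$ and $Y_a$ indicate that agent 1 and agent 2, respectively, have cost 0 for $a$. Let $\mu_a(x)$ and $\nu_a(x)$ be their posterior means at node $x$. By (P1),
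$$\Pr(X_a=Y_a=1\mid x)=\mu_a(x)\,\nu_a(x).$$

Say that $a$ is *flagged* at the first node where $\max\{\mu_a,\nu_a\}>e^2\alpha$. Only one posterior changes at a time, so the other mean is at most $e^2\alpha$ at that node. For $\mu\ge e^2\alpha$, we have
$$\mathrm{kl}(\mu\|\alpha)\ge\mu\log(\mu/\alpha)-\mu\ge\mu.$$
At the node where $a$ is flagged, therefore,
$$\mu_a\nu_a\le e^2\alpha\big[\mathrm{kl}(\mu_a\|\alpha)+\mathrm{kl}(\nu_a\|\alpha)\big].$$
The bracket is a nonnegative submartingale, with final expectation $I(X_a;Z)+I(Y_a;Z)$. By optional stopping,
$$\Pr(X_a=Y_a=1\text{ and }a\text{ is flagged})\le e^2\alpha\big[I(X_a;Z)+I(Y_a;Z)\big].$$
By independence, the brackets on the right sum over $a$ to at most $I(\theta;Z)$.

If the chosen allocation is never flagged, its posterior probability of having zero social cost is at most $e^4\alpha^2$. Theorem 1 and $S\le2$ thus give
$$\Pr\big(J(a_Z;\theta)=0\big)\le e^4\alpha^2+2e^2\alpha\beta.$$
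This is $o(1)$ under the hypothesis, so $\mathbb EJ(a_Z;\theta)\ge1-o(1)$. On the other hand,
$$\mathbb E\min_aJ(a;\theta)\le2(1-\alpha^2)^M\le2/M.$$
This proves part 1.

In the auction, take cost to be one minus value. The $M$ even splits of the items are the allocations above. Every other allocation has social cost at least 1, so the same argument applies. Finally, $\sqrt{M/\log M}=\Omega(2^{m/2}/m)$.

**Upper bound.** Let agent 1 report all $X_a$, and let agent 2 then name an optimal allocation. This protocol has loss zero. Its information cost is at most
$$M\alpha\log(e/\alpha)+\log M=\mathcal O(\sqrt M\log^{3/2}M).$$
Theorem 2(1) completes the proof. ∎
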